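# Galois Groups of Matrix Scalings and Generalized Scalings

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Fix a nonnegative matrix $A$, and regard its scaling with prescribed row sums and column sums as an algebraic function of those sums. We determine the Galois group of this function for every $A$. The group is a direct product over the 3-connected pieces of the matroid of $[I\;A]$. A piece with $n$ elements and beta invariant $\beta$ contributes the symmetric group $S_\beta$, with two exceptions. A Cauchy piece contributes $S_{n-2}$, and any other piece that is diagonally equivalent to a complex orthogonal matrix contributes the Weyl group of type $D_{\beta/2}$. Consequently, the scaling has a formula in radicals if and only if every piece has $\beta\le4$, or is diagonally equivalent to an orthogonal matrix and has $\beta\le8$. Such pieces have at most ten elements. The same classification holds for the critical points of a product of generic powers of linear forms, for every connected complex hyperplane arrangement. For generalized scalings with any integer exponent matrix, when both the scaled vector and the right hand side vary, the group is shown to be a product of symmetric groups.

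## 1. INTRODUCTION

Given a matrix $C$, a strictly positive vector $a$, and a vector $b$, the *generalized scaling problem* asks for positive multipliers $u_k$ such that the vector $a'$ with

$$a'_j=a_j\prod_k u_k^{C_{kj}}$$

satisfies $Ca'=b$. Rothblum (1989) characterized the existence of $a'$, proved its uniqueness, and reduced its computation to convex minimization. When $C$ is integral, $a'$ is an algebraic function of the data. We ask when this function can be written down explicitly.

The principal instance is the *$(D,E)$-scaling* of a nonnegative $p\times q$ matrix $A$. Here one seeks a matrix $A'=(x_iA_{ij}y_j)$ with row sums $r$ and column sums $c$. In applications $A$ is a table from a base year, and it is updated for many different margins. We therefore fix $A$ and let $r$ and $c$ vary. After deleting zero lines and treating diagonal blocks separately, we may assume that the bipartite graph of $A$ is connected. The feasible margins then form an open subset of the hyperplane $\sum r_i=\sum c_j$. The *Galois group of $A$* is that of the field generated by the entries of $A'$ over $\mathbb C(r,c)$. The entries have a formula in radicals exactly when this group is solvable.

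Three examples display the possible behavior. Let

$$A_1=\begin{pmatrix}1&1&1\\1&2&3\\1&3&6\end{pmatrix},\qquad
A_2=\begin{pmatrix}1&1/2&1/3\\1/2&1/3&1/4\\1/3&1/4&1/5\end{pmatrix},\qquad
A_3=\begin{pmatrix}1&1&1&2\\1&1&0&1\\1&0&1&1\\0&1&1&1\end{pmatrix}.$$

The scaling of $A_1$ has degree six and group $S_6$, so it has no formula in radicals.

The scaling of $A_2$ also has degree six, but it is obtained by solving a quartic. The reason is that $A_2$ is a *Cauchy matrix*: its entries have the form $\alpha_i\alpha'_j/(s_i-t_j)$, with distinct nodes and nonzero numerators.

The scaling of $A_3$ has degree eight and a solvable group of order 192. The reason is that $A_3^TD_1A_3=D_2$ for nonsingular diagonal matrices $D_1$ and $D_2$. Square matrices with this property are diagonally equivalent to complex orthogonal matrices; compare the G-matrices of Fiedler and Hall (2012).

We prove that these are the only kinds of behavior. Every scaling problem of this type splits into independent 3-connected pieces (Theorem 1). The group of a piece is the full symmetric group on its solutions unless the piece is of Cauchy or orthogonal type, and we find the group in those two cases as well (Theorem 4). No assumption is made on the entries or on the zero pattern of $A$. Theorem 5 then characterizes solvability by radicals. For an arbitrary integer matrix $C$ we determine the group when $a$ varies together with $b$ (Theorem 6). We do not treat a fixed vector $a$ for arbitrary $C$, or a fixed right hand side.

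The degree of the problem was known. Orlik and Terao (1995), proving a conjecture of Varchenko (1995), counted the critical points of a product of powers of linear forms. Clarke, Hoşten, Kushnerchuk, and Oldekop (2024) identified the degree of the scaling equations with the beta invariant of Crapo (1967). Formulas for doubly stochastic scalings, where the margins are fixed and the matrix varies, were studied by Nathanson (2019) and by Rowland and Wu (2024). Galois groups of particular likelihood equations appear in Geiger, Meek, and Sturmfels (2006) and Duff (2025). Esterov (2019) characterized solvability by radicals for sparse systems with independent generic coefficients, a class that does not contain our equations. We know of no earlier determination of the group for an arbitrary matrix or arrangement.

Our plan of studying pairs of solutions and simple branch points follows Harris (1979). The coordinatewise product of a subspace with its orthogonal complement is a standard description of the critical points; see Ardila, Denham, and Huh (2023), and, for the related configuration hypersurfaces, Bath, Denham, Schulze, and Walther (2026). We rely on an irreducibility theorem of Denham, Schulze, and Walther (2021). Part of Theorem 3 is a variant of Castelnuovo's lemma on points that impose few conditions on quadrics; see Mirandola and Zémor (2015) for related results on codes. A similar list of exceptions occurs for subvarieties of abelian varieties in Javanpeykar, Krämer, Lehn, and Maculan (2022). The main new step is to attach a subspace to each pair of solutions and to show that this subspace has dimension two outside the two exceptional families.

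## 2. DECOMPOSITION, SEPARATION, RIGIDITY, AND CLASSIFICATION OF SOLUTIONS FOR A FIXED MATRIX

Products and quotients of vectors in $\mathbb C^n$ are taken coordinatewise. A vector is *full* if it has no zero coordinate. The product of two subspaces is the span of the products of their elements. Orthogonality refers to the bilinear form $\langle u,v\rangle=\sum u_ev_e$. For $S\subseteq\{1,\dots,n\}$ we write $S^c$ for its complement, $1_S$ for its indicator vector, and $\lambda(S)$ for $\sum_{e\in S}\lambda_e$. The all-ones vector is $\mathbf 1$.

Let $V\subseteq\mathbb C^n$ have dimension $m$, where $n\ge2$, and let $V_S$ consist of its vectors supported in $S$. Put

$$\kappa(S)=m-\dim V_S-\dim V_{S^c}=|S|-\dim V_S-\dim (V^\perp)_S .$$

We call $V$ *connected* if $\kappa(S)\ge1$ for all nonempty proper $S$. We call it *3-connected* if, in addition, $\kappa(S)\ge2$ whenever $2\le|S|\le n-2$. These are the usual notions for the matroid of the coordinate functionals on $V$, whose beta invariant we denote by $\beta=\beta(V)$. If $V$ is connected, then neither $V$ nor $V^\perp$ contains a unit vector.

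Let $V$ be connected. A *solution* for $\lambda\in\mathbf 1^\perp$ is a full vector $\xi\in V$, taken up to a scalar, with $\lambda/\xi\in V^\perp$. Equivalently, it is a critical point of $\prod\xi_e^{\lambda_e}$ on $\mathbb P(V)$. For generic $\lambda$, the solutions form the fiber of the rational map

$$\Phi:\mathbb P(V)\times\mathbb P(V^\perp)\dashrightarrow\mathbb P(\mathbf 1^\perp),\qquad(\xi,\zeta)\mapsto\xi\zeta ,$$

between varieties of dimension $n-2$. Let $G(V)$ be the Galois group, or equivalently the monodromy group, of $\Phi$. It acts transitively on the solutions.

For a matrix $A$, take $n=p+q$ and

$$V=\{(y,Ay)\},\qquad V^\perp=\{(-A^Tx,x)\}.$$

The equation $\xi\zeta=(-c,r)$ then says that $(x_iA_{ij}y_j)$ has the prescribed margins, and

$$A'_{ij}=r_iA_{ij}\,\frac{y_j}{(Ay)_i}.\tag{1}$$

Since the graph of $A$ is connected, these entries determine all ratios $\xi_e/\xi_f$ rationally. Hence the Galois group of $A$ is $G(V)$. If $S$ consists of the rows $I$ and the columns $J$, then

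$$\kappa(S)=\operatorname{rank}A_{I,J^c}+\operatorname{rank}A_{I^c,J}.$$

In particular, $V$ is connected. A strictly positive matrix with $p,q\ge2$ is 3-connected exactly when no two rows and no two columns are proportional.

Let $P_k$ be the space of polynomials of degree at most $k$. We call $V$ *Cauchy* if $V=\eta P_{m-1}(t)$ for a full vector $\eta$ and a vector $t$ with distinct coordinates. We call $V$ *self-dual* if $V^\perp=wV$ for a full vector $w$. For the subspace of a matrix $A$, the first condition says that $A$ is a Cauchy matrix, by Lagrange interpolation. The second says that $A$ is square and $A^TD_1A=D_2$ for some nonsingular diagonal $D_1,D_2$.

For $w\in\mathbb C^n$ define

$$W(w)=\{\eta\in V:w\eta\in V^\perp\}.$$

This is the kernel of the form $\sum w_e\eta_e\eta'_e$ on $V$. We use two published results.

(F1) If $V$ is connected, then $\Phi$ has degree $\beta(V)\ge1$ [Orlik and Terao (1995), Crapo (1967)].

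(F2) If $V$ is 3-connected and $m\ge2$, then $\{w\in\mathbb C^n:\dim W(w)\ge2\}$ is irreducible of codimension three [Denham, Schulze, and Walther (2021), Main Theorem].

We first reduce the problem to the 3-connected case.

THEOREM 1 (Decomposition). *Let $V$ be connected, and let $\kappa(S)=1$, where $2\le|S|\le n-2$. Let $\phi$ be a nonzero functional on $V$ that vanishes on $V_S\oplus V_{S^c}$, and put*

$$V_1=\{(\xi|_S,\phi(\xi)):\xi\in V\},\qquad V_2=\{(\xi|_{S^c},\phi(\xi)):\xi\in V\}.$$

*Then $V_1$ and $V_2$ are connected, and $G(V)=G(V_1)\times G(V_2)$, acting on the product of their solution sets.*

*Proof.* Let $\psi$ be the corresponding functional on $V^\perp$. The pairing $(\xi\zeta)(S)$ is nonzero, and it vanishes when $\phi(\xi)=0$ or $\psi(\zeta)=0$. We may therefore normalize $\psi$ so that $(\xi\zeta)(S)=\phi(\xi)\psi(\zeta)$. Counting dimensions gives

$$V_1^\perp=\{(\zeta|_S,-\psi(\zeta))\},\qquad V_2^\perp=\{(\zeta|_{S^c},\psi(\zeta))\}.$$

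On the chart $\phi(\xi)=\psi(\zeta)=1$, the restrictions to $S$ and to $S^c$ vary independently. The image lies in the chart $\lambda(S)=1$. In these charts $\Phi$ is the product of the maps of $V_1$ and $V_2$. Both factors are dominant, so both subspaces are connected, and the monodromy group is the product. ∎

Repeated use of Theorem 1 ends with a list of 3-connected subspaces, which we call the *pieces* of $V$, or of $A$.

We next consider pairs of solutions. Our starting point is the following observation. Full vectors $\xi,\xi'\in V$ are both solutions for a full vector $\lambda$ if and only if

$$\xi,\xi'\in W(w),\qquad\text{where }w=\frac{\lambda}{\xi\xi'}.\tag{2}$$

For distinct solutions we write $W=W(w)$, and we call $j=\dim W\ge2$ the *index* of the pair.

Observation (2) lets us mix solutions. Suppose that $(\xi'-\xi)1_S\in W$. Exchanging the coordinates of $\xi$ and $\xi'$ on $S$ gives two vectors of $W$ whose product is $\xi\xi'$. Hence

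$$(\xi'-\xi)1_S\in W\quad\Longrightarrow\quad\xi'1_S+\xi1_{S^c}\text{ is a solution.}\tag{3}$$

At a full point $(\xi,\zeta)$, the differential of the product map has image $\zeta V+\xi V^\perp$. The annihilator of this image is

$$\{\theta:\theta\xi\in V,\ \theta\zeta\in V^\perp\}=W(\zeta/\xi)/\xi .\tag{4}$$

Thus the point is regular for $\Phi$ exactly when (4) contains only constant vectors. In that case the only relations $\zeta\eta+\xi\eta'=0$, with $\eta\in V$ and $\eta'\in V^\perp$, are the multiples of $(\eta,\eta')=(\xi,-\zeta)$.

Call $\lambda$ *generic* if it lies in a fixed dense Zariski open subset of $\mathbf 1^\perp$ on which the following hold:

- no nonempty proper partial sum $\lambda(S)$ vanishes;
- there are $\beta$ solutions, all regular;
- for each pair of local branches $\xi,\xi'$, the dimensions of $W$ and $W^2$, and the partition into level sets of $\xi'/\xi$, are locally constant.

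Fix two distinct solutions for a generic $\lambda$. Replacing $V$ by $w^{1/2}V$, we may assume that $w=\mathbf 1$. Then

$$\lambda=\xi\xi',\qquad W=V\cap V^\perp,\qquad W^\perp=V+V^\perp .$$

In particular, $n\ge2j$. The form is nondegenerate on $H=W^\perp/W$, and $H$ is the orthogonal direct sum of $V/W$ and $V^\perp/W$. Let $\pi$ be the projection of $H$ onto $V/W$; it is self-adjoint. Put $T=(W^2)^\perp$, so that $TW\subseteq W^\perp$.

LEMMA 1. *With this normalization:*

(a) *$W^2$ is connected and has dimension $2j-1$, and the products of two elements of $W$ are dense in it;*

(b) *for every $\theta\in T$ there is a holomorphic curve of triples $(\lambda,\xi,\xi')$ through the given one with $\dot w=\theta$, and along it every holomorphic section $\eta$ of $W$ satisfies*

$$\dot\eta\equiv-\pi(\theta\eta)\pmod W.\tag{5}$$

*Proof.* Nearby triples $(\lambda,\xi,\xi')$, with the scalars of $\xi$ and $\xi'$ free, form a manifold of dimension $n+1$. Take a tangent vector and let $\theta=\dot w$. Differentiating $w\eta\in V^\perp$ gives $\theta\eta+\dot\eta\in V^\perp$, while $\dot\eta\in V$. This proves (5), and it shows that $\theta W\subseteq W^\perp$, that is, $\theta\in T$.

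If $\theta=0$, then $\dot\xi,\dot\xi'\in W$, and these two vectors determine $\dot\lambda$. So the attainable vectors $\theta$ form a subspace of $T$ of dimension at least $n+1-2j$.

On the other hand, $(\xi,\xi')$ is a regular point of $\Phi$, so $\xi W+\xi'W$ has dimension $2j-1$. Hence $\dim T\le n+1-2j$. It follows that every $\theta\in T$ is attained and that $W^2=\xi W+\xi'W$. The last equality also shows that multiplication $W\times W\to W^2$ is dominant.

Finally, suppose that $W^2$ splits along a nonempty proper set $S$. Then $\lambda1_S\in W^2\subseteq\mathbf 1^\perp$, contrary to $\lambda(S)\ne0$. ∎

LEMMA 2. *Let $W$ be as above.*

(a) *If $n>2j$, there are a vector $\theta$ and a hyperplane $W_1$ of $W$ such that $\theta W_1\subseteq W$ and every level set of $\theta$ has at most $n-2$ elements.*

(b) *Suppose that $W|_F$ has dimension one, and let $W_0=W_{F^c}$. If $vW_0\subseteq W^2$, then $v$ agrees outside $F$ with $\theta\sigma+\eta$, for some $\sigma,\eta\in W$ and some $\theta$ with $\theta W_0\subseteq W_0$.*

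*Proof.* Apply (F1) to the connected space $W^2$. By Lemma 1(a), there are full vectors $\sigma,\sigma'\in W$ and $y\in(W^2)^\perp$ such that $(\sigma\sigma',y)$ is a regular point of the product map of $W^2$.

Put $[u,v]=\langle yu,v\rangle$. Let $W^\circ$ be the orthogonal complement of $W$ for this form, and let $T'=(W^2)^\perp/y$. Then $W\subseteq W^\circ$, $\mathbf 1\in T'$, and $T'W\subseteq W^\circ$. Multiplication by $\eta\in W$ therefore defines a map

$$M_\eta:T'/\mathbb C\mathbf 1\to W^\circ/W$$

between spaces of dimension $n-2j$. If $\theta\in T'$ and $\theta\sigma\in W$, then $\theta\sigma\sigma'\in W^2$ and $\theta y\in(W^2)^\perp$. By regularity, $\theta$ is constant. So $M_\sigma$ is invertible.

(a): Let $B_\eta=M_\eta M_\sigma^{-1}$. The identity $[\theta\eta,\theta'\eta']=[\theta\eta',\theta'\eta]$ gives $B_\eta^*B_{\eta'}=B_{\eta'}^*B_\eta$. Taking $\eta'=\sigma$ shows that each $B_\eta$ is self-adjoint, and then the same identity shows that these operators commute.

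Let $M_\sigma\theta$ be a common eigenvector. Its eigenvalue is a linear function of $\eta$ that equals one at $\sigma$. The kernel $W_1$ of this function satisfies $\theta W_1\subseteq W$. The vector $\theta$ is not constant. It is not constant outside one coordinate either, since $T'$ would then contain a unit vector.

(b): We have $[v,W_0]=0$. After changing one coordinate of $v$ in $F$, we may assume that $v\in W^\circ$. Write $v=\theta\sigma+\eta$, with $\theta\in T'$ and $\eta\in W$. Then $\theta\sigma W_0\subseteq W^2$, so $[\theta W_0,\sigma T']=0$. Also $[\theta W_0,W]=0$. Since $\sigma T'+W=W^\circ$, we conclude that $\theta W_0\subseteq W$. These vectors vanish on $F$, so $\theta W_0\subseteq W_0$. ∎

THEOREM 2 (Separation). *Let $V$ be 3-connected, and let $\xi,\xi'$ be distinct solutions for a generic $\lambda$. Then the coordinates of $\xi'/\xi$ are distinct.*

*Proof.* Among all pairs of distinct solutions, choose a pair and a level set $F$ of $\xi'/\xi$ with $|F|$ as large as possible. Suppose that $|F|\ge2$. Scale the pair so that $\xi'=\xi$ on $F$, and then normalize $w=\mathbf 1$. The vector $\xi'-\xi\in V$ has support $F^c$, so $|F^c|\ge2$.

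By (2), any $\eta,\eta'\in W$ close to $\xi,\xi'$ are the values of the same two branches at $\eta\eta'$. Thus $\eta'/\eta$ is constant on $F$ for all such vectors, and $W|_F$ has dimension one. This remains true for nearby $\lambda$. Consequently, every $\eta\in W_0=W_{F^c}$ extends to a section of $W$ that vanishes on $F$.

Let $u\in W^\perp$ be supported in $F$, and let $v\in V$ represent $\pi u$. For $\eta\in W_0$ and $\theta'\in T$, equation (5) gives

$$0=-\langle u,\dot\eta\rangle=\langle u,\pi(\theta'\eta)\rangle=\langle v\eta,\theta'\rangle .$$

So $vW_0\subseteq W^2$. Let $\theta$ be the vector given by Lemma 2(b).

We claim that $\theta$ is constant on $F^c$. Otherwise, let $S$ be one of its level sets within $F^c$. The space $W_0$ is invariant under polynomials in $\theta$, so $(\xi'-\xi)1_S\in W_0$. By (3), $\xi'1_S+\xi1_{S^c}$ is a solution. It differs from $\xi$ on $S$ and agrees with $\xi$ on $S^c$, which properly contains $F$. This contradicts the choice of $F$.

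Thus $v$ agrees outside $F$ with an element of $W$. Subtracting that element, we may take $v\in V_F$, and then $u-v\in(V^\perp)_F$. The vectors $u$ form a space of dimension $|F|-1$. Hence

$$\dim V_F+\dim(V^\perp)_F\ge|F|-1,$$

that is, $\kappa(F)\le1$. This contradicts 3-connectivity. ∎

COROLLARY 1. *If $A$ is 3-connected, then each nonzero entry of $A'$ has degree exactly $\beta$ over $\mathbb C(r,c)$ and generates all the other entries.*

*Proof.* By (1) and Theorem 2, the entry takes distinct values on the $\beta$ solutions. ∎

The next theorem produces the two exceptional families.

THEOREM 3 (Rigidity). *Let $V$ be 3-connected, and suppose that a pair of distinct solutions for a generic $\lambda$ has index $j\ge3$. Then either $V$ is Cauchy, or $W(w)=V$ and $V^\perp=wV$.*

*Proof.* Normalize $w=\mathbf 1$. If $n=2j$, then $W=V=V^\perp$. So assume that $h=n-2j>0$, and take $\theta$ and $W_1$ from Lemma 2(a).

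We first show that the coordinates of $\theta$ are distinct. Suppose that $\theta$ has a level set $S$, with value $\alpha$, such that $2\le|S|\le n-2$. Multiplication by $\theta-\alpha\mathbf 1$ maps $W_1$ into $W_{S^c}$, and its kernel lies in $W_S$. Hence $W_S\oplus W_{S^c}$ has codimension at most one in $W$. This subspace contains neither $\xi$ nor $\xi'$, because $\langle\xi1_S,\xi'\rangle=\lambda(S)\ne0$. It therefore contains $\xi'-\xi$ after $\xi'$ is multiplied by a suitable scalar.

By (3), some solution agrees with $\xi'$ on $S$ and with $\xi$ on $S^c$. By Theorem 2 it is proportional to both, which is impossible.

Now write $t=\theta$. The conditions $\eta\in W_1,\ t\eta\in W_1,\dots,t^{j-2}\eta\in W_1$ successively lower the dimension by at most one. So some $\eta\ne0$ has $\eta,t\eta,\dots,t^{j-1}\eta\in W$. These vectors are independent. Otherwise $W$ would contain a nonzero $t$-invariant subspace, and hence a unit vector. Therefore

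$$W=\eta P_{j-1}(t),$$

and $\eta$ is full.

Recall that

$$P_k(t)^\perp=\delta P_{n-2-k}(t),\qquad\text{where }\delta_e=\prod_{e'\ne e}(t_e-t_{e'})^{-1}.\tag{6}$$

Thus $T$ is the product of a full vector with $P_h(t)$. Since $\mathbf 1\in T$, we have $T=P_h(t)/f(t)$ for some $f\in P_h$ with $f(t)$ full. After a general Möbius change of $t$, and the corresponding change of $\eta$, we may assume that $\deg f=h$. Comparing dimensions gives

$$W^\perp=TW=\eta P_{h+j-1}(t)/f(t).$$

The map $g\mapsto\eta g(t)/f(t)$ therefore identifies $\mathbb C[X]/(f)$ with $H$. Multiplication by $X$ is self-adjoint under this identification.

Since $j\ge3$, the vectors $\eta_k=t^k\eta$ for $k=0,1,2$ lie in $W$, and they satisfy $\eta_0\eta_2=\eta_1^2$. The dimensions of $W$ and $W^2$ are locally constant. So this element of the kernel of $\operatorname{Sym}^2W\to W^2$ extends to a section of that kernel along each curve of Lemma 1(b). Differentiating the extended relation gives

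$$\eta_0\dot\eta_2+\eta_2\dot\eta_0-2\eta_1\dot\eta_1\in W^2 .$$

Pair this vector with $\theta'\in T$ and use (5). For all $\theta,\theta'\in T$ we obtain

$$\langle\theta'\eta_0,\pi(\theta\eta_2)\rangle+\langle\theta'\eta_2,\pi(\theta\eta_0)\rangle-2\langle\theta'\eta_1,\pi(\theta\eta_1)\rangle=0 .$$

If $\theta=g(t)/f(t)$, then $\theta\eta_k$ corresponds to $X^kg$. The last equation therefore says that

$$\pi X^2+X^2\pi-2X\pi X=0 .$$

So the commutator $X\pi-\pi X$ commutes with $X$. It is then multiplication by an element of $\mathbb C[X]/(f)$, and hence self-adjoint. As a commutator of self-adjoint operators it is also skew-adjoint, so it is zero.

It follows that $V/W$ is an ideal of $\mathbb C[X]/(f)$, say $(f_1)$, where $f=f_1f_2$. Then $V=\eta P_{m-1}(t)/f_2(t)$, and $V$ is Cauchy. ∎

We turn to the branching of $\Phi$. Let $V$ be 3-connected with $n\ge4$, so that $2\le m\le n-2$. Define

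$$K=\{(w,\xi,\xi'):\ \dim W(w)=2,\ \ \xi,\xi'\in W(w)\},$$

where all three vectors are full and are taken up to scalars. Let $R\subset K$ be the subset where $\xi'=\xi$. We identify $R$ with the set of full points $(\xi,\zeta)$ for which $\dim W(\zeta/\xi)=2$. By (F2), $K$ and $R$ are either empty or irreducible, of dimensions $n-2$ and $n-3$.

LEMMA 3. *The only prime divisor at which the field extension defined by $\Phi$ can ramify over a prime divisor of $\mathbb P(\mathbf 1^\perp)$ is the closure of $R$.*

*Proof.* Let $\nu$ be a valuation of the function field $\mathbb F$ of $\mathbb P(V)\times\mathbb P(V^\perp)$, with value group $\mathbb Z$, that lies over a prime divisor $\Delta$. Represent the generic point and its image by vectors $\xi,\zeta,\lambda$ over $\mathbb F$, each with least valuation zero. Bars denote residues, so $\bar\lambda$ is the generic point of $\Delta$.

Suppose first that $\bar\xi\bar\zeta\ne0$. The center of $\nu$ then lies in the domain of $\Phi$ and maps onto $\Delta$, so it is a prime divisor. If it is given by $\xi_e=0$ or by $\zeta_e=0$, then $\nu(\lambda_e)=1$, and $\nu$ is unramified. Otherwise its general point is full, and the differential of $\Phi$ has rank at least $n-3$ there. If $\nu$ is ramified, the rank is exactly $n-3$, and (4) shows that this point lies in $R$.

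Suppose next that $\bar\xi\bar\zeta=0$, and let $S$ be the support of $\bar\zeta$. Lift $\bar\zeta$ to a vector $\tilde\zeta$ of $(V^\perp)_S$ over the valuation ring. The equation $\langle\tilde\zeta,\xi\rangle=0$ gives

$$\sum_{e\in S}\lambda_e\tilde\zeta_e/\zeta_e=0,$$

and hence $\bar\lambda(S)=0$. The same argument applies to the support of $\bar\xi$. Since $\Delta$ is a divisor, the two supports are complementary, and $\Delta$ is the hyperplane $\lambda(S)=0$. Both supports have at least two elements, so $\bar\lambda$ is full.

Choose complements of $V_{S^c}$ in $V$ and of $(V^\perp)_S$ in $V^\perp$, and choose bases of all four spaces. Write accordingly

$$\xi=\xi^0+s\xi^1,\qquad\zeta=\zeta^0+s'\zeta^1,$$

where each of the four vectors has one coordinate equal to one and the others in the valuation ring. Since $\bar\lambda$ is full, $\nu(s)=\nu(s')>0$.

Let $\mathbb F_0$ be generated by the remaining $n-4$ coordinates and by $s'/s$. Then $\mathbb F=\mathbb F_0(s)$. Take $\lambda=\xi\zeta/s$. Its residue is a polynomial in the residues of these $n-3$ generators. As $\dim\Delta=n-3$, those residues are algebraically independent. So $\nu$ is trivial on $\mathbb F_0$, and it is the $s$-adic valuation. Finally,

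$$\lambda(S)=s'\,(\xi^1\zeta^1)(S)\in s\,\mathbb F_0\setminus\{0\}.$$

Hence $\nu(\lambda(S))=1$, and $\nu$ is unramified. ∎

LEMMA 4. *Let $V$ be 3-connected, with $n\ge4$ and $\beta\ge2$.*

(a) *$G(V)$ is transitive on the ordered pairs of index two.*

(b) *$G(V)$ is generated by the conjugates of a product $\gamma$ of $k\ge1$ disjoint transpositions, each of which exchanges a pair of index two.*

(c) *Each solution forms a pair of index at least three with at least $k-1$ other solutions.*

*Proof.* By (2), every orbit on pairs of index two gives a subvariety of $K$ of dimension $n-2$. Different orbits give different subvarieties. Since $K$ is irreducible, (a) follows.

The fundamental group of the complement of a hypersurface in projective space is generated by loops around its components. As $\beta\ge2$, Lemma 3 shows that $R$ is ramified over a divisor $\Delta$. It also shows that $G(V)$ is generated by the conjugates of the local monodromy $\gamma$ around $\Delta$.

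Let $(\xi_i,\zeta_i)$, $i=1,\dots,k$, be the points of $R$ over a general point $\lambda_0$ of $\Delta$. Near each of them, $\Phi$ has the form $(z,z')\mapsto(z^d,z')$ with $d\ge2$. The nearby pairs of distinct points with a common image form $d-1$ connected components. By (2) and the semicontinuity of $\dim W(w)$, these pairs are the nearby points of $K\setminus R$. That set is locally connected near a general point of $R$, because $K$ is smooth there. Hence $d=2$, which proves (b). It also follows that $(w,\xi,\xi')\mapsto w\xi\xi'$ is dominant on $K$.

For (c), note that the image of the differential at each $(\xi_i,\zeta_i)$ is the tangent space of $\Delta$ at $\lambda_0$. So the two-dimensional spaces (4) coincide. Let $\omega$ be a general element of this space. Then $(\zeta_1/\xi_1,\xi_1,\omega\xi_1)$ is a general point of $K$, and so $\lambda=\omega\lambda_0$ is generic. Since $\omega\xi_i\in V$ and $\omega\zeta_i\in V^\perp$, all the vectors $\xi_i$ and $\omega\xi_i$ are solutions for $\lambda$.

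Fix $i\ge2$. By (2), the space $W(\lambda/(\omega\xi_1\xi_i))$ contains $\xi_1$, $\omega\xi_1$, $\xi_i$, and $\omega\xi_i$. Suppose that its dimension is two. Then $\xi_i/\xi_1$ and $\omega\xi_i/\xi_1$ both lie in the span of $\mathbf 1$ and $\omega$. By Theorem 2, $\omega$ has at least three distinct coordinates, so $\xi_i/\xi_1$ is constant. This is false, and the dimension is at least three.

Moreover, $\omega\xi_i$ is not proportional to $\xi_1$, since regularity would then make the dimension one. Thus $\xi_1$ forms a pair of index at least three with each of $\omega\xi_2,\dots,\omega\xi_k$. Transitivity gives (c). ∎

We can now determine the group. We write $W(D_\ell)$ for the group of signed permutations of $\ell$ letters with an even number of sign changes, acting on $2\ell$ points.

THEOREM 4 (Classification). *Let $V\subseteq\mathbb C^n$ be 3-connected and of dimension $m$.*

(a) *If $V$ is Cauchy, then $G(V)=S_{n-2}$, acting on the subsets of size $m-1$.*

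(b) *If $V$ is self-dual and not Cauchy, then $G(V)=W(D_{\beta/2})$.*

(c) *In all other cases $G(V)=S_\beta$.*

*Proof.* (a): Let $V=\eta P_{m-1}(t)$. By (6),

$$V^\perp=(\delta/\eta)P_{n-m-1}(t),\qquad\mathbf 1^\perp=\delta P_{n-2}(t).$$

So $\Phi$ is multiplication of polynomials. A solution is a choice of $m-1$ roots of a generic polynomial of degree $n-2$, which proves (a).

Every 3-connected subspace with $n\le3$ or $m\le2$ is Cauchy. In the remaining cases we therefore have $n\ge4$ and $m\ge3$.

(c): We may assume that $\beta\ge2$. By Theorem 3, all pairs have index two. Lemma 4 then shows that $G(V)$ is doubly transitive and that $k=1$. So the group contains every transposition.

(b): Let $V^\perp=w_0V$. The vector $w_0$ is unique up to a scalar, because a diagonal matrix that preserves a connected subspace is scalar. For a solution $\xi$, put

$$\xi^*=\frac{\lambda}{w_0\xi}.$$

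This is again a solution, and it differs from $\xi$ by regularity. So $\xi\mapsto\xi^*$ is an involution without fixed points, and it commutes with $G(V)$.

The pair $\xi,\xi^*$ has index $m\ge3$. By Theorem 3, all other pairs have index two. Lemma 4(c) gives $k\le2$. If $\gamma$ exchanges $\xi$ and $\eta$, then $\eta\ne\xi^*$, and $\gamma$ also exchanges $\xi^*$ and $\eta^*$. Hence

$$\gamma=(\xi\ \eta)(\xi^*\ \eta^*).$$

By Lemma 4(a), the conjugates of $\gamma$ are all the permutations of this form. These are the reflections that generate $W(D_{\beta/2})$. ∎

THEOREM 5 (Solvability). *Let $A$ be a nonnegative matrix with a connected bipartite graph. Then the following are equivalent:*

(a) *the entries of $A'$ are expressible by radicals over $\mathbb C(r,c)$;*

(b) *every piece of $A$ either has $\beta\le4$, or is self-dual and has $\beta\le8$.*

*Further, every piece that satisfies* (b) *has at most ten elements.*

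*Proof.* By Theorem 1 we may consider one piece at a time.

(b) $\Rightarrow$ (a): The group lies in $S_4$ or in the group of signed permutations of four letters. Both are solvable.

(a) $\Rightarrow$ (b): The groups $S_\ell$ and $W(D_\ell)$ are solvable only for $\ell\le4$. This settles cases (b) and (c) of Theorem 4. A Cauchy piece must have $n\le6$. Then $\beta=\binom{n-2}{m-1}\le4$, except when $(m,n)=(3,6)$. In that case $\beta=6$, and the piece is self-dual by (6).

For the last assertion we use standard facts about matroids; see Oxley (1982, 2011). Wheels have $\beta=n/2-1$, and whirls have $\beta=n/2$. By Tutte's wheels and whirls theorem, any other 3-connected matroid $M$ with $n\ge4$ has an element $e$ for which one of $M\backslash e$ and $M/e$ is 3-connected. The other minor is connected, and

$$\beta(M)=\beta(M\backslash e)+\beta(M/e).$$

Induction gives $\beta\ge n/2-1$. So $\beta\le4$ implies $n\le10$.

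Now let the piece be self-dual, with $n\ge6$. It has no circuit of size three, since that set would also be a cocircuit and would have $\kappa\le1$. It is therefore neither a wheel nor a whirl. The minors $M\backslash e$ and $M/e$ are dual to each other, and they have an odd number $n-1$ of elements. Each thus has beta invariant at least $n/2-1$. Hence $\beta\ge n-2$, and $\beta\le8$ again implies $n\le10$. ∎

COROLLARY 2. *Let $A$ be a strictly positive $p\times q$ matrix with $p,q\ge2$, in which no two rows and no two columns are proportional.*

(a) *If $p+q\ge11$, then its scaling has no formula in radicals.*

(b) *If $p=q=3$, then its scaling has a formula in radicals if and only if $\det(1/A_{ij})=0$ or at least two minors of $A$ vanish.*

*Proof.* The matrix is 3-connected, so (a) follows from Theorem 5.

In (b), the matroid consists of six points in a plane, no four of them collinear. Collinear triples correspond to vanishing minors, and each such triple lowers $\beta$ by one from its generic value six. The points lie on a conic exactly when $\det(1/A_{ij})=0$. Such a conic is smooth, since otherwise two rows or two columns would be proportional. So this condition says that $A$ is Cauchy, and then $A$ is self-dual by (6). Conversely, self-duality gives $\dim V^2\le5$, so that the points lie on a conic. Theorem 5 now applies. ∎

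We return to the examples of the introduction. The matrix $A_1$ has no vanishing minor and has $\det(1/A_{ij})=-1/36$, so its group is $S_6$. The matrix $A_2$ is Cauchy, with group $S_4$. For $A_3$ one may take $D_1=\operatorname{diag}(1,-1,-1,-1)$. Its matroid is that of the eight vertices of a cube. There are twelve coplanar quadruples, and $\beta=20-12=8$. Its group is therefore $W(D_4)$.

The bound of ten elements in Theorem 5 is attained. The wheel with five spokes has $n=10$ and $\beta=4$, and its network matrix with respect to a directed Hamiltonian path can be taken to have entries zero and one.

Theorem 4 does not require $V$ to be real. It applies to the likelihood equations of linear statistical models, and to the scattering equations for $N$ particles; see Sturmfels and Telen (2021). The latter correspond to the complete graph on $N-1$ vertices. For $N\ge5$ this matroid is 3-connected, is not uniform, and is not equal to its dual. The group of the scattering equations is therefore $S_{(N-3)!}$.

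## 3. SOLUTIONS OF THE GENERALIZED SCALING PROBLEM WITH VARIABLE DATA

We finally consider an arbitrary integer matrix $C$, with columns $C_1,\dots,C_n$, and we let both $a$ and $b$ vary. After a change of multipliers, we may assume that the columns generate $\mathbb Z^m$. The problem splits into independent problems along the connected components of the row space $V$ of $C$, and its group is the product of their groups. A component with a single column contributes the trivial group. It remains to treat connected $V$.

THEOREM 6 (Variable data). *Suppose that the columns of $C$ generate $\mathbb Z^m$ and that its row space is connected. Let $N$ be $m!$ times the volume of $Q=\operatorname{conv}\{0,C_1,\dots,C_n\}$. Then the Galois group of the generalized scaling over $\mathbb C(a,b)$ is $S_N$. In particular, the scaling has a formula in radicals if and only if $N\le4$.*

*Proof.* Write $x_j=a_ju^{C_j}$, and consider the map $(a,u)\mapsto(a,Cx)$. Its source is irreducible, and $x$ and $a$ determine $u$ rationally.

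We apply the theorem of Bernstein (1975) to the equations $Cx=b$. For a proper face of $Q$ that contains $0$, the face system has no solution when $b$ lies outside the span of that face. For a face that does not contain $0$, a solution would be a singular zero of the corresponding part of $\sum a_ju^{C_j}$. For generic $a$ there is none, by Bertini's theorem. So the map is finite of degree $N$ outside finitely many hypersurfaces, each defined by $a$ alone or by $b$ alone. We may assume that $N\ge2$.

Two solutions $u$ and $uu'$ satisfy

$$\sum_jx_j\big((u')^{C_j}-1\big)C_j=0 .$$

Let $S=\{j:(u')^{C_j}=1\}$, and let $C_S$ be the corresponding submatrix. The triples $(u,u',x)$ with a given $S$ form a set of dimension at most

$$m+(m-\operatorname{rank}C_S)+(n-\operatorname{rank}C_{S^c})=m+n-\kappa(S).$$

Since $V$ is connected, a pair of distinct solutions for generic data must have $S=\varnothing$. The triples with $S=\varnothing$ form an open subset of a vector bundle over an irreducible base. Hence the group is doubly transitive.

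The critical locus is given by $\det(C\operatorname{diag}(x)C^T)=0$. By (F1) and (4), it has a component whose general point is $x=\zeta/\xi$, where $\xi=C^Tz\in V$ and $\zeta\in V^\perp$ are general. At such a point the kernel of the matrix is spanned by $z$, and the gradient of the determinant is a nonzero multiple of $\xi^2$. Along the kernel of the differential, $x$ moves in the direction $x\xi=\zeta$.

This direction is transversal to the critical locus unless $\langle\zeta,\xi^2\rangle=0$. If that equation held identically, we would have $V^2\subseteq V$. Connectedness would then give $V=\mathbb C\mathbf 1$ and $N=1$. So the point is a simple fold.

The tangent hyperplane of the corresponding branch hypersurface is

$$\langle z,db\rangle=\langle\zeta,da/a\rangle .$$

It involves both $a$ and $b$, so this hypersurface is not one of those excluded above. The hyperplane also determines $x=\zeta/(C^Tz)$, and hence $u$. Thus exactly one critical point lies over a general point of the hypersurface, and the local monodromy is a transposition. A doubly transitive group that contains a transposition is the full symmetric group. ∎

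Theorem 6 covers scalings of multidimensional arrays with prescribed margins. It also covers $(D,D^{-1})$-scalings with prescribed differences between row sums and column sums. In both cases the zero pattern is arbitrary, while the nonzero entries and the prescribed values are variables.
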